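# Tight Sample Complexity Bounds for Adaptive Quantum Learning via the Fisher Information Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a universal constant factor, the number of channel uses needed to learn $d$ parameters to small error $\epsilon$ with failure probability $\delta$. The minimum is over all adaptive protocols with unlimited quantum memory and over all estimators, and the error may be measured in any norm. The answer is $\epsilon^{-2}$ times the squared $(1-\delta)$-quantile of the norm of a Gaussian vector, whose covariance is an inverse Fisher information matrix computed from one use of the channel. Kwon, Lie and Jiang treated maximum-likelihood estimation for a fixed protocol, with a gap of $\log d$ in $\ell_\infty$ and up to $d\log d$ in $\ell_2$. We remove both restrictions and both gaps. The result holds under a condition on the Kraus span that is automatic for states and for channels of full Kraus rank. Some such condition is necessary: we give two channel families with identical Fisher information matrices whose $\ell_\infty$ sample complexities differ by a factor $\Omega(\log d)$.

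## I. Introduction

Benchmarking a quantum device, or modeling its noise, means estimating many parameters at once. Quantum learning theory measures the cost of this task by its *sample complexity*, the number of state copies or channel uses that guarantees error at most $\epsilon$ with probability at least $1-\delta$.

Kwon, Lie and Jiang [1] connected this cost to the Fisher information matrix (FIM). They fix a protocol with FIM $\mathbf F_\theta$, repeat it $M$ times and apply the maximum-likelihood estimator. For the $\ell_\infty$ error and $\epsilon\to0$, their main theorem states that

$$W_0(\delta^{-2}/8\pi)\,\mathfrak F\lesssim \epsilon^2M\lesssim W_0(8\pi^{-1}\delta^{-2}d^2)\,\mathfrak F,\qquad \mathfrak F=\sup_\theta\max_a[\mathbf F_\theta^{-1}]_{aa},\tag{1}$$

where $W_0$ is the Lambert function. Chen, Gong and Zhou [2] obtained related bounds for shadow tomography, optimized over adaptive single-copy measurements, which also leave a logarithmic gap in $\ell_\infty$.

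For one fixed measurement, the gap in Eq. (1) can be closed by classical Hájek–Le Cam theory [3]. A learner, however, may redesign the experiment for each $\epsilon$, entangle all its probes and choose inputs coherently. Quantum metrology treats such protocols mainly through quadratic figures of merit. Purification bounds [4] lead to the asymptotic single-parameter theory of Zhou and Jiang [5] and to the multiparameter bounds of Albarelli and Demkowicz-Dobrzański [6]; see Ref. [7] for recent developments. For states, quantum local asymptotic normality gives sharp results for quadratic losses [8]. The $(\epsilon,\delta)$-criterion has also been studied through hypothesis testing [9]. As far as we know, these approaches have not determined the $\ell_\infty$ sample complexity of a general model up to a constant, even for states. We therefore ask: *Does a Fisher information matrix determine the sample complexity of the best protocol, with no loss depending on the number of parameters?*

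We answer this question affirmatively for a broad class of channels. Our main contribution is a lower bound for every adaptive protocol and every norm (Theorem 2). It rests on an uncertainty principle for arbitrary norms, with a constant independent of the dimension, and on a chaining argument that handles adaptively chosen inputs. A matching upper bound (Theorem 1) follows by adapting known squeezing techniques. Outside our class of channels the answer is negative (Theorem 3).

Section II defines the model. Section III states the matching bounds and applies them to Pauli channels and to expectation values. Section IV gives the separation, and Sec. V discusses what remains open. The proofs are in the appendices.

## II. Preliminaries

### A. Adaptive protocols and sample complexity

Let $\mathcal N_\theta$ be a channel between finite-dimensional systems $\mathsf A$ and $\mathsf B$. The parameter set $\Theta\subset\mathbb R^d$ is compact and convex, with nonempty interior. State learning is the case $\dim\mathsf A=1$.

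A protocol with $N$ uses prepares any state of $\mathsf A$ and a memory of unlimited size. It applies $\mathcal N_\theta$ a total of $N$ times, with arbitrary $\theta$-independent channels in between, and ends with any measurement. The outcome is the estimate $\tilde\theta$.

Fix a nonzero seminorm $\|\cdot\|$ on $\mathbb R^d$. Seminorms allow nuisance parameters. Let $N^*(\epsilon,\delta)$ be the least $N$ for which some protocol satisfies

$$\Pr\big[\|\tilde\theta-\theta\|\le\epsilon\big]\ge1-\delta\quad\text{for all }\theta\in\Theta.$$

Euclidean and Hilbert-space norms are written $|\cdot|$.

Kraus operators $K_j(\theta)$ define the isometry $V=V_\theta=\sum_jK_j\otimes|j\rangle_{\mathsf E}$ into $\mathsf B$ and an environment $\mathsf E$. The *Kraus span* is

$$\mathcal S_\theta=\operatorname{span}\{K_j^\dagger K_l\}=\{V^\dagger fV: f\text{ an operator on }\mathsf E\}.$$

We make the following assumptions.

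- **(A1) Smoothness.** In an $\mathbb R^d$-neighborhood of each point of $\Theta$, the channel is defined and has linearly independent, twice continuously differentiable Kraus operators.
- **(A2) Identifiability.** The map $\theta\mapsto\mathcal N_\theta$ is injective on $\Theta$, and its $d$ partial derivatives are linearly independent at each point.
- **(S) Span condition.** For all $\theta\in\Theta$ and all $a,b,f$, the operators $V^\dagger f\,\partial_aV$, $\partial_aV^\dagger\partial_bV$ and $V^\dagger\partial_a\partial_bV$ lie in $\mathcal S_\theta$.

Condition (S) holds whenever $\mathcal S_\theta$ contains every operator on $\mathsf A$. This covers all state models. It also covers all channels of full Kraus rank, hence any channel followed by an arbitrarily small amount of depolarizing noise.

### B. The channel Fisher information matrix

We use a matrix form of the purification bounds of Refs. [4–6]. Fix $\theta$. A *gauge* is a tuple $h=(h_1,\dots,h_d)$ of Hermitian operators on $\mathsf E$ such that

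$$L_a:=\partial_aV+ih_aV\quad\text{satisfies}\quad V^\dagger L_a=0.$$

Gauges exist because $iV^\dagger\partial_aV$ is a Hermitian element of $\mathcal S_\theta$. For an input state $\rho$, put

$$[\mathbf G^h(\rho)]_{ab}=4\operatorname{Re}\operatorname{Tr}[\rho L_a^\dagger L_b].$$

This matrix is positive semidefinite and linear in $\rho$.

As $h$ varies, each $L_a$ ranges over a translate of the real subspace $\{ifV:f=f^\dagger,\ V^\dagger fV=0\}$. For $\rho\succ0$, let $h(\rho)$ be the gauge that makes every $L_a$ orthogonal to this subspace in the inner product $\operatorname{Re}\operatorname{Tr}[\rho L^\dagger L']$. It solves a nondegenerate least-squares problem, so it is smooth in $\rho$. The *channel FIM* is

$$\mathbf G_\theta(\rho):=\mathbf G^{h(\rho)}(\rho).$$

It is positive definite by (A2). By Pythagoras' theorem, $\mathbf G^h(\rho)-\mathbf G_\theta(\rho)$ is four times the Gram matrix of the operators $(h_a-h_a(\rho))V$. Hence $\mathbf G_\theta\preceq\mathbf G^h$ for every gauge, $\mathbf G_\theta$ is matrix concave, and

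$$\mathbf G_\theta\big(\rho+\eta(\rho'-\rho)\big)=\mathbf G_\theta(\rho)+\eta\big[\mathbf G^{h(\rho)}(\rho')-\mathbf G_\theta(\rho)\big]+O(\eta^2).\tag{2}$$

For states, $\mathbf G_\theta$ is the usual quantum FIM. For a probability distribution, viewed as a diagonal state, it is $\mathbf F_\theta$.

### C. Gaussian quantiles

Let $g$ be a standard Gaussian vector. Denote the $(1-\delta)$-quantile of $\|\Sigma^{1/2}g\|$ by $q_\delta(\Sigma)$, and put

$$w(\Sigma)=\mathbb E\|\Sigma^{1/2}g\|,\qquad \sigma(\Sigma)=\max_{|v|=1}\|\Sigma^{1/2}v\|.$$

All three quantities increase with $\Sigma$. We write $\asymp$ for equality up to universal constant factors. Gaussian concentration and the one-dimensional Gaussian tail give, for $\delta\le1/3$,

$$\sigma\le\sqrt{\pi/2}\,w,\qquad \mathbb E\|\Sigma^{1/2}g\|^2\le w^2+\sigma^2\le3w^2,\qquad q_\delta\asymp w+\sigma\sqrt{\log(1/\delta)}.\tag{3}$$

## III. Main result 1: Sample complexity of adaptive learning in any norm

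Both bounds are expressed through

$$\mathfrak G_\delta:=\sup_{\theta\in\Theta}\ \inf_{\rho\succ0}\ q_\delta\big(\mathbf G_\theta(\rho)^{-1}\big)^2 .$$

### A. Upper bound

**Theorem 1.** *Assume (A1), (A2) and (S). For $0<\delta<1$,*

$$\limsup_{\epsilon\to0}\epsilon^2N^*(\epsilon,\delta)\le2\,\mathfrak G_\delta.$$

The protocol first locates $\theta$ roughly and then repeats one finite parallel experiment. The proof is in Appendix B.

### B. Lower bound

**Theorem 2.** *There is a universal constant $c>0$ such that, under (A1), (A2) and (S) and for $0<\delta\le1/3$,*

$$\liminf_{\epsilon\to0}\epsilon^2N^*(\epsilon,\delta)\ge c\,\mathfrak G_\delta.$$

The constant is independent of $d$, $\delta$, the seminorm, the Hilbert-space dimensions and the channel family. The protocol may depend arbitrarily on $\epsilon$, and nothing is assumed about the estimator. The proof is in Appendix C.

**Remark 1.** Write $\mathbf G=\mathbf G_\theta(\rho)$. For sufficiently small $\epsilon$, the two theorems and Eq. (3) give

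$$\ell_\infty:\quad \epsilon^2N^*\asymp\sup_\theta\inf_\rho\Big[\big(\mathbb E\|\mathbf G^{-1/2}g\|_\infty\big)^2+\max_a[\mathbf G^{-1}]_{aa}\log\tfrac1\delta\Big],$$

$$\ell_2:\quad \epsilon^2N^*\asymp\sup_\theta\inf_\rho\Big[\operatorname{tr}\mathbf G^{-1}+\lambda_{\max}(\mathbf G^{-1})\log\tfrac1\delta\Big].$$

Up to constants, the first term in the $\ell_\infty$ formula ranges from $\max_a[\mathbf G^{-1}]_{aa}$ to $\log(2d)$ times that value. This is the range left open in Eq. (1). The position of a model in this range depends on the whole inverse FIM.

### C. Application to Pauli channel learning

Consider the $d=4^n-1$ eigenvalues $\lambda_a$ of an $n$-qubit Pauli channel with error rates $p_x\ge4^{-n}/2$. For the Kraus operators $\sqrt{p_x}P_x$, the choice $h=0$ is a gauge, and it is optimal at $\rho=I/2^n$. For every $\rho$, the matrix $\mathbf G^0(\rho)$ is the FIM $\mathbf F$ of the distribution $p$. The infimum over $\rho$ therefore selects $\mathbf F$. Its inverse is the covariance of the sign vector $\chi_x=((-1)^{\langle x,a\rangle})_a$ for $x\sim p$, where $\langle x,a\rangle$ is the symplectic product.

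Take the $\ell_k$ norm, $1\le k\le\infty$. The diagonal entries of $\mathbf F^{-1}$ are at most one, so $w=O(d^{1/k}\sqrt{\min\{k,n\}})$ and $\sigma\le d^{1/k}$. The first bound is attained in order at $\lambda=0$, where $\mathbf F=I$. The second is attained in order when two rates $p_x,p_y$ are at least $1/4$, since $\mathbf F^{-1}\succeq p_xp_y(\chi_x-\chi_y)(\chi_x-\chi_y)^T$. Thus, for small $\epsilon$,

$$N^*\asymp4^{2n/k}\big(\min\{k,n\}+\log(1/\delta)\big)\epsilon^{-2}.$$

For $k=\infty$ this agrees with the rate of Bell sampling [10]. For $k=2$ it closes the factor-$n$ gap in Ref. [1].

### D. Application to expectation value estimation

Let $\Theta$ consist of the $n$-qubit states $\varrho\succeq2^{-n-1}I$. Measure the error by any norm of the expectation values of observables $O_1,\dots,O_m$, not all scalar. The inverse quantum FIM induces on these values the covariance

$$[\mathbf C_\varrho]_{ab}=\tfrac12\operatorname{Tr}[\varrho\{O_a,O_b\}]-\operatorname{Tr}[\varrho O_a]\operatorname{Tr}[\varrho O_b].$$

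With unrestricted collective measurements and small $\epsilon$, we obtain

$$N^*\asymp\epsilon^{-2}\sup_\varrho q_\delta(\mathbf C_\varrho)^2.$$

This holds for every list of observables, with no logarithmic loss. For all Pauli observables in $\ell_\infty$ it equals $(n+\log(1/\delta))\epsilon^{-2}$ in order, consistent with the high-precision upper bound of Ref. [11].

## IV. Main result 2: Failure of the characterization without the span condition

The channel FIM is defined whenever a gauge exists. This is the Hamiltonian-in-Kraus-span condition of Ref. [5], which is weaker than (S). It does not suffice for Theorem 2.

Let $\Theta=[0,1]^d$ and $|\phi_\vartheta\rangle=(e^{i\vartheta}|+\rangle+e^{-i\vartheta}|-\rangle)/\sqrt2$. On $\mathsf A=\mathbb C^{d+1}$ define $K_0=|0\rangle|\phi_0\rangle\langle0|$ and $K_a=|a\rangle|\phi_{\theta_a}\rangle\langle a|$ for $1\le a\le d$. The *dephased* channel has Kraus operators $K_0,\dots,K_d$. The *coherent* channel has the single Kraus operator $\sum_aK_a$.

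**Theorem 3.** *Both families satisfy (A1) and (A2), and both have $\mathbf G_\theta(\rho)=4\operatorname{diag}(\rho_{11},\dots,\rho_{dd})$ for all $\theta$ and $\rho\succ0$. For the $\ell_\infty$ error and sufficiently small $\epsilon$,*

$$N^*_{\rm dephased}(\epsilon,\tfrac13)\asymp\frac{d\log(2d)}{\epsilon^2},\qquad N^*_{\rm coherent}(\epsilon,\tfrac13)\le\Big\lceil\frac{18d}{\epsilon^2}\Big\rceil.$$

Hence no function of the matrices $\mathbf G_\theta(\rho)$ gives the sample complexity of all channels within a factor $o(\log d)$. The coherent protocol spends a different number of uses on each parameter, in superposition. The saving is analogous to the removal of a logarithm in robust quantum query algorithms [12]. The proof is in Appendix D.

## V. Discussion

Under the span condition, one FIM per input state determines the small-error sample complexity in every norm, up to a universal constant. Coherent adaptivity then gains at most a constant factor over repeating a well-chosen finite experiment. The reason is that the environment keeps a classical record of the relevant part of the average input. Theorem 3 shows what can happen without that record.

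Like Eq. (1), our bounds concern $\epsilon\to0$ for a fixed model and fixed $\delta$. We give no explicit threshold on $\epsilon$ and have not evaluated $c$. It remains open to find the exact constant, and to identify the quantity that replaces $\mathfrak G_\delta$ when (S) fails.

## Appendix A: Notation and proof tools

The letter $C$, possibly with indices, denotes a universal constant. A *wave function* is an element $\psi\in L^2(\mathbb R^d;\mathcal H)$, where $\mathcal H$ is a Hilbert space, and $\hat\psi$ is its unitary Fourier transform. For normalized $\psi$, the position $X$ has density $|\psi|^2$. The momentum is $P=2k$, where $k$ has density $|\hat\psi|^2$. We never use a joint law of $X$ and $P$.

For a finite set $T\subset\mathbb R^d$, put $\|x\|_T=\max_{t\in T}|t\cdot x|$ and $w_T(\Sigma)=\mathbb E\|\Sigma^{1/2}g\|_T$. Both are zero if $T$ is empty. Also put $|s|_\Sigma=(s^T\Sigma s)^{1/2}$.

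We use three known theorems.

**Correlation inequality** (Barthe and Cordero-Erausquin [13, Theorem 1]). Let $\gamma$ be a centered, unitarily invariant Gaussian measure on $\mathbb C^d$. Let $f_1,f_2$ be continuous plurisubharmonic functions of polynomial growth, with $f_1(e^{i\phi}z)=f_1(z)$ for all real $\phi$. Then $\int f_1f_2\,d\gamma\ge\int f_1\,d\gamma\int f_2\,d\gamma$.

**Majorizing measure theorem** (Talagrand [14]). Let $T$ be finite and $\Sigma\succ0$. Each $t\in T$ can be written as a finite sum $\sum_{n\ge1}s_n(t)$, where $s_n$ takes at most $2^{2^{n+1}}$ values on $T$ and $\sum_n2^{n/2}|s_n(t)|_\Sigma\le Cw_T(\Sigma)$. The $s_n(t)$ are the increments of a generic chain started at $0$.

**Nazarov's inequality** [15]. For $\psi\in L^2(\mathbb R)$ and bounded intervals $I,J$,

$$\int|\psi|^2\le Ce^{C|I||J|}\Big(\int_{I^c}|\psi|^2+\int_{J^c}|\hat\psi|^2\Big).$$

Summing over an orthonormal basis extends this to Hilbert-valued $\psi$.

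## Appendix B: Proof of the upper bound

We use squeezed probes, as in the single-parameter construction of Ref. [5]. A complex-conjugate ancilla removes measurement incompatibility at the known cost of a factor two [16].

### 1. A locally efficient experiment

**Lemma 1.** *Fix $\theta_0\in\Theta$ and $\rho\succ0$, and let $\mathbf G=\mathbf G_{\theta_0}(\rho)$. There are parallel experiments with $n$ uses and outcome $s\in\mathbb R^d$ such that $\theta\mapsto\mathbb E_\theta s$ has Jacobian $I$ at $\theta_0$ and $n\operatorname{Cov}_{\theta_0}s$ is arbitrarily close to $2\mathbf G^{-1}$. The final POVM $\Pi$ acts on a finite-dimensional space, and $\int|s|^2\operatorname{Tr}\Pi(ds)<\infty$.*

*Proof.* **Observables.** Let $\psi\in\mathsf A\otimes\mathsf R$ purify $\rho$. In the gauge $h(\rho)$, put $\xi=V\psi$ and $\ell_a=L_a\psi$.

Regard vectors in $\mathsf{BRE}$ as matrices from $\mathsf E$ to $\mathsf{BR}$. By (A1), $\xi$ has full column rank. A vector $\zeta$ is real-orthogonal to $X\xi$ for all Hermitian $X$ on $\mathsf{BR}$ exactly when $\zeta\xi^\dagger+\xi\zeta^\dagger=0$. By the rank condition, this means $\zeta=if\xi$ for a Hermitian $f$ on $\mathsf E$.

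The functional $f\mapsto\operatorname{Re}\langle\ell_a,if\xi\rangle$ vanishes whenever $V^\dagger fV\psi=0$, by the choice of gauge and $\rho\succ0$. It therefore equals $-\operatorname{Re}\langle y_a,iV^\dagger fV\psi\rangle$ for some vector $y_a$. So $\ell_a+Vy_a$ is real-orthogonal to every $if\xi$, and there are Hermitian $X_a$ on $\mathsf{BR}$ with

$$X_a\xi=\ell_a+Vy_a.$$

Subtracting a scalar from $X_a$, we may assume $y_a\perp\psi$. Moreover,

$$\partial_b\langle\psi|V_\theta^\dagger X_aV_\theta|\psi\rangle\big|_{\theta_0}=2\operatorname{Re}\langle X_a\xi,\ell_b-ih_b\xi\rangle=\mathbf G_{ab}/2.\tag{B1}$$

Append to $\psi$ an ancilla in a unit vector $e$. Choose vectors $\bar y_a\perp e$ whose Gram matrix is the complex conjugate of that of the $y_a$, and add $|\bar y_a\rangle\langle e|+|e\rangle\langle\bar y_a|$ to $X_a$. Do the same for the $\ell_a$ with a second ancilla, regarded as appended by $V$.

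Keeping the notation, we still have Eq. (B1) and $X_a\xi=\ell_a+Vy_a$, with $y_a\perp\psi$ and $V^\dagger\ell_a=0$. Now the $y_a$ have a real Gram matrix, and $\langle\ell_a,\ell_b\rangle=\mathbf G_{ab}/2$. In particular, $\langle\xi|[X_a,X_b]|\xi\rangle=0$.

**Probe.** Put $Y_a=V^\dagger X_aV$, so that $Y_a\psi=y_a$. For a one-site operator $Z$, write $Z^{[n]}=n^{-1/2}\sum_{k=1}^nZ^{(k)}$.

Choose orthonormal vectors $e_j\perp\psi$ such that $y_a=\sum_jc_{aj}e_j$ with real $c_{aj}$. Identify the symmetric state with $m_j$ sites in $e_j$ and all other sites in $\psi$ with a bosonic number state. On each fixed number state, $Y_a^{[n]}$ acts as $\sum_jc_{aj}(b_j+b_j^\dagger)$ up to an error $O(n^{-1/2})$.

These quadratures commute and have $0$ in their joint spectrum. Given $\kappa>0$, a fixed finite combination of number states therefore defines unit vectors $\Omega_n$ with $|Y_a^{[n]}\Omega_n|\le\kappa$ for all $a$ and large $n$. The number of excited sites is bounded, so the one-site marginal $\omega_n$ tends to $|\psi\rangle\langle\psi|$. For $\Xi_n=V^{\otimes n}\Omega_n$,

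$$\langle X_a^{[n]}X_b^{[n]}\rangle_{\Xi_n}=\langle Y_a^{[n]}Y_b^{[n]}\rangle_{\Omega_n}+\operatorname{Tr}[\omega_n(V^\dagger X_aX_bV-Y_aY_b)]=\mathbf G_{ab}/2+O(\kappa^2)+o(1).$$

Also $|\langle X_a^{[n]}\rangle_{\Xi_n}|\le\kappa$.

**Measurement.** Take pointers with $[s_a,p_b]=i\delta_{ab}$, in a state $\chi$ with $\hat\chi\in C_c^\infty$ and $|s_a\chi|\le\kappa$. Apply $U=\exp(-i\sum_aX_a^{[n]}p_a)$ and measure $s$. Then

$$U^\dagger s_aU=s_a+X_a^{[n]}+R_a^{[n]},\qquad R_a=\int_0^1e^{i\tau p\cdot X/\sqrt n}X_ae^{-i\tau p\cdot X/\sqrt n}\,d\tau-X_a.$$

Uniformly for $p\in\operatorname{supp}\hat\chi$, we have $\|R_a\|_{\rm op}=O(n^{-1/2})$. Since the commutators have zero mean, also $\langle\xi|R_a|\xi\rangle=O(1/n)$. The symmetric vector $\Xi_n$ has boundedly many sites outside $\xi$, so

$$|R_a^{[n]}\Xi_n|\le\sqrt n\,|\langle\xi|R_a|\xi\rangle|+O(\|R_a\|_{\rm op})\to0.$$

Hence $\operatorname{Cov}_{\theta_0}s=\mathbf G/2+O(\kappa)+o(1)$. The mean of $s$ depends on the probe only through $\omega_n$, so by Eq. (B1) its Jacobian is $\sqrt n(\mathbf G/2+o(1))$. Multiply $s$ by the inverse Jacobian, and take $\kappa$ small and then $n$ large. The moment condition holds because $U^\dagger s_aU-s_a$ is bounded. ∎

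### 2. Uniformity over the parameter space

Assume $\mathfrak G_\delta<\infty$ and fix $\gamma>0$. For each $\theta_0$, Lemma 1 gives an experiment with $q_\delta(n\operatorname{Cov}_{\theta_0}s)^2<2\mathfrak G_\delta+\gamma$. Repeat it, average the outcomes, and apply the local inverse of $\theta\mapsto\mathbb E_\theta s$.

All outcome laws are dominated by $\operatorname{Tr}\Pi$. The Lindeberg central limit theorem and the delta method thus apply uniformly on a small closed ball around $\theta_0$, with a limiting covariance continuous in $\theta$. If the ball and $\epsilon$ are small enough, $(2\mathfrak G_\delta+2\gamma)\epsilon^{-2}$ uses give failure probability at most some $\delta'<\delta$ throughout the ball.

Finitely many of the concentric balls of half the radius cover $\Theta$. First spend $\lceil1/\epsilon\rceil$ uses on tomography of the Choi state. By (A2) and compactness, this identifies a full-size ball containing $\theta$ with probability tending to one, uniformly in $\theta$. Then run the experiment for that ball. Letting $\gamma\to0$ proves Theorem 1. ∎

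## Appendix C: Proof of the lower bound

### 1. Proof sketch

We hold the unknown parameter in superposition, as in the quantum adversary method [17]. An accurate estimate localizes the position of the resulting wave function. Lemma 2 shows that its momentum is sub-Gaussian, with a random covariance determined by the learner's average input. Lemma 3 shows that position and momentum cannot both be small in a given seminorm.

The random covariance may be large in directions chosen by the learner. Lemma 4 lets us discard those directions while keeping a constant fraction of the Gaussian width. This gives the term $w$ in Eq. (3), and Nazarov's inequality gives the other term.

Throughout, $\theta_0\in\Theta$ is fixed and $\mathbf G=\mathbf G_{\theta_0}$. A random vector $P$ and a random matrix $Q\succeq0$ taking finitely many values form a *sub-Gaussian pair* if

$$\mathbb E\exp(v\cdot P-v^TQv)\le2\quad\text{for all }v\in\mathbb R^d.$$

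This is a version of the canonical assumption for self-normalized processes [18].

### 2. From protocols to wave functions

**Lemma 2.** *Fix a gauge $h$ and a Gaussian density $\nu$ with any mean and covariance $\Sigma\succ0$. Consider a sequence of protocols with $N\to\infty$ uses and outcomes $\hat x$ in a fixed finite set. Let $p_N(\hat x|x)$ be the outcome law at $\theta_0+x/\sqrt N$. There are finitely many input states $\rho_j$ and wave functions $\psi_{j,\hat x}$ with the following properties.*

1. *For every $x$, $\sum_j|\psi_{j,\hat x}(x)|^2=\nu(x)p(\hat x|x)$, where $p(\cdot|x)$ is a limit point of $p_N(\cdot|x)$.*
2. *Draw $(j,\hat x)$ with probability $\int|\psi_{j,\hat x}|^2$, and let $P$ be the momentum of the normalized wave function. Then $P$ and $Q_j:=\mathbf G^h(\rho_j)+\Sigma^{-1}$ form a sub-Gaussian pair.*

*Proof.* **Complex parameters.** Let $V+L(s)+R(s)$ be the second-order Taylor polynomial of the isometry $e^{is\cdot h}V_{\theta_0+s}$, with $L$ linear and $R$ quadratic. For $z\in\mathbb C^d$, put

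$$W=V+L(z)/\sqrt N+R(z)/N,\qquad H(z)=L(z)^\dagger L(z)+V^\dagger R(z)+R(z)^\dagger V.$$

Since $V^\dagger L=0$, we have $W^\dagger W=I+H(z)/N+O(N^{-3/2})$, locally uniformly in $z$. The isometry property gives $H(x)=0$ for real $x$. Expanding $L$ and $R$ and using (S) gives $H(z)\in\mathcal S_{\theta_0}$ for all $z$.

Dilate the protocol so that its initial state is pure, its operations are isometries and its measurement consists of projectors $\Pi_{\hat x}$. Let $\Psi_N(z)$ be the final vector when each channel use is replaced by $W$. It is polynomial in $z$, and it is bounded on compact sets uniformly in $N$. For real $x$, the operator $W$ differs from an exact dilation of the channel by $o(1/N)$. Telescoping gives

$$|\Pi_{\hat x}\Psi_N(x)|^2=p_N(\hat x|x)+o(1).$$

**The record in the environment.** Choose Hermitian $f_l$ on $\mathsf E$ such that the $S_l=V^\dagger f_lV$ form a real basis of the Hermitian part of $\mathcal S_{\theta_0}$. Let $\bar f_l$ be the average of $f_l$ over the $N$ environments. For a real vector $\xi$,

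$$W^\dagger e^{\xi\cdot f/N}W=I+(H(z)+\xi\cdot S)/N+O(N^{-3/2}).$$

The learner never acts on the environments, so each tensor factor of $e^{\xi\cdot\bar f/2}$ can be moved next to its own $W$. Multiplying operator norms yields

$$\limsup_N|e^{\xi\cdot\bar f/2}\Psi_N(z)|^2\le\exp\lambda_{\max}(H(z)+\xi\cdot S).\tag{C1}$$

Pass to a Hilbert-space ultraproduct. Its vectors are bounded sequences modulo null sequences, and inner products are limits along a fixed free ultrafilter. By Cauchy's estimates, the $\Psi_N$ define an entire function $\Psi$. Since $\|[\bar f_l,\bar f_{l'}]\|_{\rm op}=O(1/N)$, the limiting operators $\bar f_l$ commute with each other. They also commute with the $\Pi_{\hat x}$.

Let $\mu_z$ be their joint spectral measure in the vector $\Psi(z)$. Equation (C1) bounds $\int e^{\xi\cdot\tau}\mu_z(d\tau)$. Letting $\xi$ tend to infinity along rays shows that $\mu_z$ is supported on the compact convex set

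$$\mathcal C=\{(\operatorname{Tr}\rho S_l)_l:\rho\text{ a state}\},$$

whose support function is $\lambda_{\max}(\xi\cdot S)$.

Write $H(z)=\alpha(z)\cdot S$, so that $|\alpha(z)|=O(|z|^2)$. Taking $\xi=-\alpha(z)$ gives $\int e^{-\alpha(z)\cdot\tau}\mu_z(d\tau)\le1$. Given $\eta>0$, partition $\mathcal C$ into finitely many sufficiently small Borel cells. Let $\chi_j$ be their spectral projectors, and let $\rho_j$ represent a point of the $j$th cell. Then

$$\sum_je^{-\operatorname{Tr}\rho_jH(z)}|\chi_j\Psi(z)|^2\le e^{\eta|z|^2}\quad\text{for all }z.\tag{C2}$$

**The wave functions.** We can write $\operatorname{Tr}\rho_jH(\bar z)=|B_jz|^2+2\operatorname{Re}\beta_j(z)$, with a matrix $B_j$ and a holomorphic quadratic form $\beta_j$. The entire Fock-space-valued function

$$\Phi_j(z)=e^{\beta_j(z)}\bigoplus_{n\ge0}(B_jz)^{\otimes n}/\sqrt{n!}$$

has squared norm $e^{\operatorname{Tr}\rho_jH(\bar z)}$, which is one for real $z$. Define

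$$\psi_{j,\hat x}(z)=\sqrt\nu(z)\;\Pi_{\hat x}\chi_j\Psi(z)\otimes\Phi_j(z),$$

where the Gaussian function $\sqrt\nu$ is continued analytically. Restricting to real $z$ gives property 1.

Let $z=x+iy$. The map $H$ is a quadratic form in $(x,y)$ that vanishes at $y=0$. Therefore $H(z)+H(\bar z)=2H(iy)=4L(y)^\dagger L(y)$, whose expectation in $\rho_j$ is $y^T\mathbf G^h(\rho_j)y$. Also $|\sqrt\nu(z)|^2=\nu(x)e^{y^T\Sigma^{-1}y/2}$.

Choose $\eta$ so that $\eta I\preceq\Sigma^{-1}/2$ and $\int\nu(x)e^{\eta|x|^2}dx\le2$. Equation (C2) then gives

$$\sum_{j,\hat x}e^{-y^TQ_jy}|\psi_{j,\hat x}(x+iy)|^2\le\nu(x)e^{\eta|x|^2}.$$

The right side has Gaussian decay. A contour shift and Plancherel's theorem thus give $\int|\psi_{j,\hat x}(x+iy)|^2dx=\int e^{-2y\cdot k}|\hat\psi_{j,\hat x}(k)|^2dk$. Integrating the last display over $x$ proves property 2. ∎

### 3. An uncertainty principle for arbitrary norms

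**Lemma 3.** *For every normalized wave function, every seminorm, every $\Sigma\succ0$, every $x_0\in\mathbb R^d$ and every $\lambda>0$,*

$$\lambda^{-1}\mathbb E\|X-x_0\|+\lambda\,\mathbb E\|\Sigma P\|\ge\Big(\frac\pi{\sqrt2}-2\Big)w(\Sigma)\ge\frac{w(\Sigma)}5.$$

*Proof.* Substitute $x=x_0+\lambda\Sigma^{1/2}x'$ and replace the seminorm by $\|\Sigma^{1/2}\,\cdot\,\|$. This reduces the claim to $x_0=0$, $\lambda=1$ and $\Sigma=I$. Write $w=w(I)$.

Let $\varphi^2$ be the standard Gaussian density. Let $(a,b)\in\mathbb R^{2d}$ have the Husimi density

$$(4\pi)^{-d}\Big|\int\psi(x)\varphi(x-a)e^{-ib\cdot x/2}dx\Big|^2.$$

By Plancherel's theorem, $a$ has the law of $X+g$ and $b$ has the law of $P+g$, with $g$ independent in each case.

Put $\zeta=a-ib$. The Husimi measure equals $|F(\zeta)|^2\gamma(d\zeta)$, where $\gamma$ is the centered Gaussian measure with variance $2$ in each real coordinate, and

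$$F(\zeta)=\text{const}\cdot e^{-\zeta\cdot\zeta/8}\int\psi(x)e^{-|x|^2/4+x\cdot\zeta/2}dx$$

is entire. Consider

$$f(\zeta)=\frac1{2\pi}\int_0^{2\pi}\|a\cos\phi+b\sin\phi\|\,d\phi.$$

This function is convex, hence plurisubharmonic, and it is invariant under multiplication of $\zeta$ by a phase. It satisfies $\int f\,d\gamma=\sqrt2\,w$ and $f\le\frac2\pi(\|a\|+\|b\|)$.

Expand $F=\sum_kF_k$ into homogeneous polynomials. Each $|F_k|^2$ is plurisubharmonic. Averaging over phases and applying the correlation inequality gives

$$\int f|F|^2d\gamma=\sum_k\int f|F_k|^2d\gamma\ge\sqrt2\,w\sum_k\int|F_k|^2d\gamma=\sqrt2\,w.$$

The left side is at most $\frac2\pi(\mathbb E\|X\|+\mathbb E\|P\|+2w)$. Rearranging proves the claim. ∎

### 4. Chaining against adaptive inputs

Let $\iota$ be the maximally mixed input, and let $\mathcal D$ be the compact convex set of states $\rho\succeq\iota/2$. For any state $\rho$, write $\rho^+=(\rho+\iota)/2\in\mathcal D$. Then $\mathbf G^h(\rho)\preceq2\mathbf G^h(\rho^+)$.

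**Lemma 4.** *Let $T\subset\mathbb R^d$ be finite and contain a nonzero vector. There is $\rho_*\in\mathcal D$ such that the following holds with $\Sigma=\mathbf G(\rho_*)^{-1}$ and $h=h(\rho_*)$. There are a number $\Lambda\ge w_T(\Sigma)$ and subsets $T(\rho)\subset T$, one for each input state, such that:*

1. *$w_{T(\rho)}(\Sigma)\ge\Lambda/C_0$ for every $\rho$.*
2. *If $\rho$ is a random state taking finitely many values and $(P,\mathbf G^h(\rho)+\Sigma^{-1})$ is a sub-Gaussian pair, then $\mathbb E\|\Sigma P\|_{T(\rho)}\le C_0\Lambda$.*

*Proof.* A *certificate* is a family $(a_t,A_t)_{t\in T}$, with $a_t\ge0$ and $A_t\succeq0$, such that every sub-Gaussian pair $(P,Q)$ satisfies

$$\mathbb E\max_{t\in T}\big(|t\cdot P|-a_t-\operatorname{tr}A_tQ\big)\le0.$$

Certificates form a closed convex set. The *cost* at $t$, relative to $\Sigma$, is $a_t+\operatorname{tr}A_t\Sigma$.

**Construction of certificates.** Fix any $\Sigma\succ0$ and $T'\subset T$. Take the majorizing-measure decomposition of $T'$, omitting zero increments. For an increment $s$ at level $n$, put $v=2^{n/2}s/|s|_\Sigma$. Given a sub-Gaussian pair, define

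$$Z=\max_{n,s}2^{-n}\big(|v\cdot P|-v^TQv\big)_+.$$

Markov's inequality and a union bound give $\Pr[Z>u]\le4\sum_{n\ge1}2^{2^{n+1}}e^{-u2^n}$, so $\mathbb EZ^2\le C$. For each increment,

$$|s\cdot P|\le2^{n/2}|s|_\Sigma Z+2^{n/2}s^TQs/|s|_\Sigma.$$

Define

$$B_t^{T'}=\sum_n2^{n/2}\frac{s_n(t)s_n(t)^T}{|s_n(t)|_\Sigma},\qquad U_{T'}=\max_{t\in T'}\big(|t\cdot P|-\operatorname{tr}B^{T'}_tQ\big)_+,$$

with $U_\emptyset=0$. Summing over levels gives

$$\operatorname{tr}B_t^{T'}\Sigma\le C_1w_{T'}(\Sigma),\qquad(\mathbb EU_{T'}^2)^{1/2}\le C_1w_{T'}(\Sigma).$$

Write $w=w_T(\Sigma)$, $w'=w_{T'}(\Sigma)$ and $a=C_1w'+w/4$. Assign $(a,B_t^{T'})$ to $t\in T'$ and $(a+C_1^2w,B_t^T)$ to $t\notin T'$. The maximum in the definition of a certificate is then at most

$$U_{T'}+(U_T-C_1^2w)_+-a.$$

Its expectation is nonpositive, because $(u-b)_+\le u^2/(4b)$ for $b>0$. We have obtained a certificate with

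$$\text{cost}\le2C_1w'+w/4\ \text{ on }T',\qquad\text{cost}\le C_2w\ \text{ on }T,\tag{C3}$$

where $C_2=(C_1+1)^2$.

**Joint optimization.** Let $\Lambda$ be the minimum of

$$\max_t\big(a_t+\operatorname{tr}A_t\mathbf G(\rho)^{-1}\big)$$

over all certificates and all $\rho\in\mathcal D$. The sublevel sets are compact, so a minimizer $((a_t,A_t)_t,\rho_*)$ exists. Define $\Sigma$ and $h$ from $\rho_*$. Testing the certificate on the pair $(\Sigma^{1/2}g,\Sigma)$ gives $\Lambda\ge w_T(\Sigma)>0$. Set

$$T(\rho)=\{t\in T:\operatorname{tr}[A_t\Sigma\,\mathbf G^h(\rho^+)\Sigma]\le4C_2\Lambda\}.$$

Suppose that $w_{T(\rho)}(\Sigma)<\Lambda/(8C_1)$ for some $\rho$. By Eq. (C3), a second certificate has cost at most $\Lambda/2$ on $T(\rho)$ and at most $C_2\Lambda$ elsewhere. Mix it into the optimal certificate with weight $\eta$, and replace $\rho_*$ by $\rho_*+\frac\eta4(\rho^+-\rho_*)$. By Eq. (2), the inverse FIM becomes

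$$\Sigma+\tfrac\eta4\big(\Sigma-\Sigma\,\mathbf G^h(\rho^+)\Sigma\big)+O(\eta^2).$$

Since $\operatorname{tr}A_t\Sigma\le\Lambda$, the new cost is, up to $O(\eta^2)$, at most

$$(1-\eta)\Lambda+\eta\Lambda/2+\eta\Lambda/4\quad\text{for }t\in T(\rho),$$

$$(1-\eta)\Lambda+\eta C_2\Lambda+\eta\Lambda/4-\eta C_2\Lambda\quad\text{for }t\notin T(\rho).$$

For small $\eta$ every cost is below $\Lambda$, contradicting minimality. This proves property 1.

For property 2, let $Q=\mathbf G^h(\rho)+\Sigma^{-1}$. The pair $(\Sigma P,\Sigma Q\Sigma)$ is sub-Gaussian. For $t\in T(\rho)$ we have $a_t+\operatorname{tr}A_t\Sigma Q\Sigma\le(1+8C_2)\Lambda$. The certificate property therefore gives $\mathbb E\|\Sigma P\|_{T(\rho)}\le(1+8C_2)\Lambda$. ∎

### 5. Localization

Choose a finite $T$ with $\|\cdot\|_T\le\|\cdot\|\le2\|\cdot\|_T$. At the cost of a constant factor, we may assume $\|\cdot\|=\|\cdot\|_T$.

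Let $r>0$ satisfy $r^2>\liminf\epsilon^2N^*(\epsilon,\delta)$. After padding with unused queries, there is a sequence of protocols with $N\to\infty$ uses, error $r/\sqrt N$ and failure probability at most $\delta$. It suffices to find $\rho\succ0$ with $q_\delta(\mathbf G(\rho)^{-1})\le Cr$.

We use the following construction twice. Fix $\Sigma\succ0$, a gauge and $0<\kappa<1/2$, and write $w=w(\Sigma)$. By Eq. (3), there is a compact set $\mathcal B_0\subset\{x:\|x\|\le w/\kappa\}$ that contains $\Sigma^{1/2}g$ with probability at least $1-4\kappa^2$.

The convex cone generated by $\Theta-\theta_0$ has nonempty interior, so it contains a translate $\mathcal B=u+\mathcal B_0$. For each $x\in\mathcal B$, the point $\theta_0+x/\sqrt N$ lies in $\Theta$ for large $N$.

Round $\sqrt N(\tilde\theta-\theta_0)$ to a nearest point $\hat x$ of a finite $r$-net contained in $\mathcal B$. If $x\in\mathcal B$ and the protocol succeeds, then $\|x-\hat x\|\le3r$. Apply Lemma 2 with the Gaussian density of mean $u$ and covariance $\Sigma$. The position $X$ has that density, and

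$$\Pr[X\in\mathcal B,\ \|X-\hat x\|>3r]\le\delta,\qquad\Pr[X\notin\mathcal B]\le4\kappa^2.\tag{C4}$$

### 6. The Gaussian width term

Use $\rho_*$, $\Sigma=\Sigma_*$ and $h$ from Lemma 4. Apply Lemma 3 to each normalized $\psi_{j,\hat x}$, with center $\hat x$ and seminorm $\|\cdot\|_{T(\rho_j)}\le\|\cdot\|$. Averaging over $(j,\hat x)$ and using both parts of Lemma 4 gives

$$\lambda^{-1}\mathbb E\|X-\hat x\|+\lambda C_0\Lambda\ge\frac\Lambda{5C_0}.$$

With $\lambda=1/(10C_0^2)$, this yields $\mathbb E\|X-\hat x\|\ge c_1w$, where $c_1=1/(100C_0^3)$.

On the other hand, $\|X-\hat x\|\le\|X-u\|+w/\kappa$ always holds. Equations (3) and (C4), with the Cauchy–Schwarz inequality, give

$$\mathbb E\|X-\hat x\|\le3r+(2\delta/\kappa+8\kappa)w.$$

Take $\kappa=c_1/32$. If $\delta\le\delta_0:=c_1\kappa/8$, we conclude that $r\ge c_1w/6$.

For general $\delta\le1/3$, first repeat the protocol $k_0$ times. Return an estimate that lies within $2\epsilon$ of more than half of the estimates, if there is one. For a universal $k_0$, Hoeffding's inequality shows that the error exceeds $3\epsilon$ with probability at most $\delta_0$. This replaces $r$ by $3\sqrt{k_0}\,r$. In all cases,

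$$w(\Sigma_*)\le Cr.\tag{C5}$$

### 7. The confidence term

Let $\rho_\circ$ minimize $\sigma(\mathbf G(\rho)^{-1})^2=\max_{t\in T}t^T\mathbf G(\rho)^{-1}t$ over $\mathcal D$. Put $\Sigma=\Sigma_\circ=\mathbf G(\rho_\circ)^{-1}$ and $\sigma=\sigma(\Sigma)$. Apply the localization to the original protocols, with $h=h(\rho_\circ)$ and $4\kappa^2=\delta$.

Let $\bar\rho=\mathbb E\rho_j^+\in\mathcal D$. There is $t\in T$ with

$$t^T\Sigma t=\sigma^2,\qquad t^T\Sigma\,\mathbf G^h(\bar\rho)\Sigma t\le\sigma^2.$$

Otherwise, by Eq. (2), moving $\rho_\circ$ slightly toward $\bar\rho$ would decrease every maximal term, contradicting minimality.

Put $v=\Sigma t/\sigma$. Then $\mathbb E\,v^TQ_jv\le3$, so the event $\mathcal A=\{v^TQ_jv\le6\}$ has probability at least $1/2$. The sub-Gaussian property and Chernoff's bound give

$$\Pr[\mathcal A,\ |v\cdot P|>R]\le4e^{-R^2/24}.$$

Write $x=x_1v+x'$ with $t\cdot x'=0$. Then $x_1=t\cdot x/\sigma$, and the momentum conjugate to $x_1$ is $v\cdot P$. By Eq. (C4), $X_1$ lies within $b:=3r/\sigma$ of $t\cdot\hat x/\sigma$ except with probability $2\delta$.

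Apply Nazarov's inequality in the variable $x_1$ to each $\psi_{j,\hat x}$ for which $\mathcal A$ holds, and sum. For every $R>0$,

$$\tfrac12\le Ce^{CbR}\big(2\delta+4e^{-R^2/24}\big).$$

Choose $R$ to be a large universal multiple of $1+b$, so that the second term contributes at most $1/4$. This gives $\log(1/\delta)\le C(1+b)^2$, that is,

$$\sigma\sqrt{\log(1/\delta)}\le C(\sigma+r).$$

By the choice of $\rho_\circ$ and Eqs. (3) and (C5), we have $\sigma\le\sigma(\Sigma_*)\le Cr$. Hence

$$\sigma(\Sigma_\circ)\sqrt{\log(1/\delta)}\le Cr.\tag{C6}$$

Finally, let $\rho=(\rho_*+\rho_\circ)/2$. By concavity, $\mathbf G(\rho)^{-1}$ is bounded above by both $2\Sigma_*$ and $2\Sigma_\circ$. Equations (3), (C5) and (C6) give $q_\delta(\mathbf G(\rho)^{-1})\le Cr$. Since $\theta_0$ was arbitrary, Theorem 2 follows. ∎

## Appendix D: Proof of the separation

The vectors $\phi_\vartheta$ and $\partial_\vartheta\phi_\vartheta$ are orthonormal. For both families, this gives $V^\dagger f\,\partial_aV=0$ for all $f$, and $\partial_aV^\dagger\partial_bV=\delta_{ab}|a\rangle\langle a|$. The optimal gauge is therefore $h=0$, and the FIM is as stated. Assumptions (A1) and (A2) are immediate.

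**Dephased channel.** The Kraus span consists of the diagonal matrices, and (S) holds. For every $\rho$, at least half of $\rho_{11},\dots,\rho_{dd}$ are at most $2/d$. The corresponding Gaussian coordinates are independent, with variance at least $d/8$. Conversely, the maximally mixed input gives variance $(d+1)/4$ in every coordinate. Thus $\mathfrak G_{1/3}\asymp d\log(2d)$, and Theorems 1 and 2 apply.

**Coherent channel.** Let $\epsilon\le1$, and consider $\Delta(\varphi)=(1-|\varphi|/\epsilon)_+$ on the circle $[-\pi,\pi]$. Its Fourier coefficients are even and nonnegative. Their normalized squares form a symmetric law $\mu$ on $\mathbb Z$, with

$$\sum_kk^2\mu(k)=\frac{\int\Delta'^2}{\int\Delta^2}=\frac3{\epsilon^2}.$$

We sample $\mu^{\otimes d}$ by a Skorokhod embedding. Draw independent $m_1,\dots,m_d$, each distributed as $|k|$ for $k\sim\mu$. For $a=1,\dots,d$ in turn, run a simple random walk in coordinate $a$ until it reaches $\pm m_a$. The endpoint has law $\mu^{\otimes d}$, and the expected total number of steps is $\sum_a\mathbb Em_a^2=3d/\epsilon^2$.

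Stop after $N=\lceil18d/\epsilon^2\rceil$ steps. Denote the position by $k(m,\omega)$, where $\omega\in\{\pm\}^N$ lists the signs. By Markov's inequality, its law $\nu$ is within total variation distance $1/6$ of $\mu^{\otimes d}$.

Now run this procedure coherently. Prepare $\sum_m\sqrt{\Pr[m]}\,|m\rangle$. At each step, compute the active coordinate into the input register, using $0$ if all walks have finished. Apply the channel, keep the output qubit as the next sign, and uncompute the coordinate. The final state is

$$\sum_{m,\omega}\sqrt{2^{-N}\Pr[m]}\;e^{i\theta\cdot k(m,\omega)}|m,\omega\rangle=\sum_k\sqrt{\nu(k)}\,e^{i\theta\cdot k}|e_k\rangle,$$

where the $|e_k\rangle$ are orthonormal and independent of $\theta$.

Map $|e_k\rangle$ to the normalized Fourier mode $e^{-ik\cdot\varphi}$ and measure $\varphi\in[-\pi,\pi]^d$. If $\nu$ were $\mu^{\otimes d}$, the wave function would be proportional to $\prod_a\Delta(\varphi_a-\theta_a)$, which is supported on $\|\varphi-\theta\|_\infty\le\epsilon$. The actual state has overlap

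$$\sum_k\sqrt{\nu(k)\mu^{\otimes d}(k)}\ge5/6$$

with this ideal state. The estimate $\tilde\theta=\varphi$ therefore succeeds with probability at least $25/36>2/3$. This proves Theorem 3. ∎
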